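# Steering Traffic Flow on Two Connected Roads to Capacity: The Optimal Local Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Auriol and Krstic stabilize two connected, strictly congested Aw-Rascle-Zhang (ARZ) roads with one ramp meter at their junction. We study the limit of this problem in which the steady flow equals the capacity of the narrower, outgoing road. A characteristic speed then vanishes along that whole road, and the linearized model cannot be stabilized. We consider nonlinear solutions that may contain shocks and that stay uniformly close to the steady state. If the outflow is held constant, as in the original problem, no nontrivial solution converges exponentially in the supremum norm. If the outlet obeys the demand-supply rule, a small open-loop ramp input makes both roads converge like $e^{-\alpha t}$, where $\alpha=(1+\gamma_1)/(\gamma_1\tau_1)$. Here $\gamma_1$ and $\tau_1$ are the pressure exponent and relaxation time of the outgoing road. This holds for all road lengths and all small initial data that are $C^1$ and compatible on the incoming road. The rate is optimal: no nontrivial solution is $o(e^{-\alpha t})$, even in $L^2$.

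## I. Introduction

The ARZ model [2], [3] describes freeway traffic by two hyperbolic PDEs and extends to road networks through junction conditions [4]. Backstepping ramp metering was designed for one congested segment in [5], and for two segments joined at a lane drop in [1]. Later work covers output feedback [6], general networks of linear balance laws [7], and a shock separating free from congested traffic [8]. These results all require nonzero characteristic speeds.

For the lane drop of [1], this requirement excludes the steady state with the largest throughput. There the road downstream of the ramp is at critical density, the usual target of ramp metering in practice [9]. As the steady flow approaches capacity, one delay in the closed loop of [1] tends to infinity. We ask whether exponential convergence survives at capacity, and how fast it can be.

Vanishing speeds have been approached in two ways. For linear systems, the exponential stabilization in [10] assumes that the motionless states are already damped, while [11], [12] obtain asymptotic stability for undamped models. In our linearization infinitely many quantities are conserved under every input, so neither conclusion can hold. For nonlinear systems, Gugat [13] and Coron, Glass and Wang [14] obtain exact controllability at critical states. The latter work is the closest to ours. It moves the speed away from zero and back by the return method, using freely chosen boundary values. Here the outlet is uncontrolled, and the queue on the incoming road prevents free-flow waves from entering the outgoing road. We show that the final return is then impossible in finite time for solutions near the steady state.

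Our contribution is the exact local rate that replaces finite-time convergence,
$$\alpha=\frac{1+\gamma_1}{\gamma_1\tau_1}.$$
Theorem 1 shows that no input does better, and Theorem 2 constructs an open-loop input that attains it. The value has a simple meaning. A wave of the first family travels at speed $(1+\gamma_1)(v-v^\star)-\gamma_1(w-v_m)$, and along it $\dot v=-(w-v_m)/\tau_1$. If the wave stands still, $v-v^\star$ decays at rate $\alpha$.

We borrow the initial excursion from the return method [14], and the use of backward solutions from the study of attainable sets [15]. We also use the Hamilton-Jacobi description of traffic [16], [17], with flux-limited boundaries as in [18].

Section II states the problem and rewrites it in vehicle coordinates. Section III proves the lower bound, Section IV constructs the control, and Section V concludes.

## II. Problem Statement

### A. ARZ PDE model

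The incoming road, $i=2$, occupies $[-L_2,0]$. The outgoing road, $i=1$, occupies $[0,L]$. As in [1],
$$\partial_t\rho_i+\partial_x(\rho_iv_i)=0,\qquad \partial_t(\rho_iw_i)+\partial_x(\rho_iv_iw_i)=-\frac{\rho_i(w_i-v_m)}{\tau_i}, \tag{1}$$
where $w_i=v_i+p_i$ is the drivers' property and $p_i=v_m(\rho_i/\rho_{m,i})^{\gamma_i}$. All parameters are positive. The flow is $q_i=\rho_iv_i$, and the characteristic speeds are $v_i$ and $\lambda_i=v_i-\gamma_ip_i$. Traffic is congested if $\lambda_i<0$ and free if $\lambda_i>0$.

### B. Boundary conditions

We keep the inlet and junction conditions of [1], with a signed ramp input $U$:
$$q_2(-L_2,t)=q^\star,\qquad w_1(0,t)=w_2(0,t),\qquad q_1(0,t)=q_2(0,t)+U(t). \tag{2}$$
Near capacity, road 1 may be free in some places and congested in others, so its boundary flows are written in demand-supply form [4]. The demand $\mathcal D$ of a state is its flow if it is free, and otherwise the largest flow possible for its value of $w$. The supply $\mathcal S$ is defined with "free" replaced by "congested". Then
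$$q_1(0,t)=\min\{\mathcal D_2+U,\ \mathcal S_1\},\qquad q_1(L,t)=\min\{\mathcal D_1,\ q^\star\}. \tag{3}$$
Congested solutions with $q_1(L,t)=q^\star$, which are those considered in [1], satisfy (3).

### C. Steady states

We take $q^\star$ equal to the capacity of road 1 and assume that road 2 has a larger capacity. The steady state has $w_i^\star=v_m$, $\lambda_1^\star=0$ and $\lambda_2^\star<0$. Tildes denote deviations from it. Near this state and for small $U$, the first condition in (3) reads $q_1(0,t)=\mathcal S_1$.

We write $\gamma=\gamma_1$ and choose units in which $\rho_1^\star=v_1^\star=\tau_1=1$. Then
$$q^\star=1,\qquad p_1=\rho_1^\gamma/\gamma,\qquad v_m=\alpha=1+1/\gamma .$$
The linearization on road 1 is $\tilde w_t+\tilde w_x=-\tilde w$, $\tilde v_t=-\tilde w$. Hence $\tilde v_x+\tilde v-\tilde w$ is independent of time, and the linearized model is not stabilizable.

### D. Model in the vehicle coordinates $(n,x)$

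Label the vehicles by $n\ge0$ in the order in which they enter road 1, starting at $t=0$. Let vehicle $n$ pass the position $x$ at time $n+x+\varphi(n,x)$. Put $u=\varphi_x$ and $\omega=w_1-v_m$. Then
$$v_1=\frac1{1+u},\qquad q_1=\frac1{1+\varphi_n}.$$
Since $\omega$ decays like $e^{-t}$ along each vehicle, (1) becomes
$$\varphi_n=H(\varphi_x,\omega)=:H[\varphi],\qquad \omega=f(n)\,e^{L-x-\varphi}, \tag{4}$$
$$H(u,\omega)=(1+u)\Big(1+\gamma\omega+\frac{\gamma u}{1+u}\Big)^{-1/\gamma}-1 .$$
Conversely, a solution of (4) with small Lipschitz constant gives a weak solution of (1). Indeed, the label $N(x,t)$ satisfies $N_x=-\rho_1$ and $N_t=q_1$, and $e^t\omega$ is a function of $N$.

The function $f$ encodes the drivers' property delivered by road 2, and it is the only input of road 1. The vehicles already on road 1 at $t=0$ cannot be influenced. They affect their followers only through the path of vehicle $0$. We therefore take $\varphi(0,\cdot)$, with $\varphi(0,0)=0$, as the initial datum of road 1.

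Taylor expansion gives
$$H=-\omega+O(u^2+\omega^2),\qquad H_u=\gamma(\alpha u+\omega)+O(u^2+\omega^2). \tag{5}$$
We work in a fixed small square of values $(u,\omega)$ on which $H_{uu}>0$ and $H_\omega<-1/2$. There $H(u,0)\ge cu^2$, and the minimizer $u_s(\omega)$ of $H(\cdot,\omega)$ satisfies $|u_s|\le|\omega|$. Let
$$H^+(u,\omega)=H(\max\{u,u_s\},\omega),\qquad H^-(u,\omega)=H(\min\{u,u_s\},\omega).$$
Then (3) reads
$$\varphi_n=H^+\ \text{ at }x=0,\qquad \varphi_n=\max\{0,H^-\}\ \text{ at }x=L. \tag{6}$$

We impose (6) and the entropy condition in the viscosity sense, written as a comparison principle so that $f$ may be discontinuous. Let $D$ be relatively open in $(n_1,n_2]\times[0,L]$. A *barrier* on $D$ is a Lipschitz function $\psi$, with $\psi_x$ uniformly Lipschitz in $x$, such that $\psi_n\ge H[\psi]$ a.e. in $D$ and $\psi_n(n,L)\ge0$ for a.e. $n$ with $(n,L)\in D$.

**Definition.** A Lipschitz function $\varphi$ is a *solution* if it satisfies (4) a.e., $\varphi(\cdot,L)$ is nondecreasing, and for every such $D$ and every barrier $\psi$ on $D$,
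$$\varphi\le\psi\ \text{ on }\overline D\setminus D\quad\Longrightarrow\quad\varphi\le\psi\ \text{ in }D. \tag{7}$$

Solutions can be concatenated in $n$. Adding a constant $c$ to $\varphi$ and multiplying $f$ by $e^c$ leaves $u$ and $\omega$ unchanged. We write $f_\pm=\max\{\pm f,0\}$.

**Lemma 1.** *Let $f$ be piecewise continuous on $[n_0,n_1]$, and let $\varphi(n_0,\cdot)$ be Lipschitz with $\varphi(n_0,L)\ge-1$. If*
$$\Lambda=\|u(n_0,\cdot)\|_\infty+\|f\|_\infty+\|f_+\|_\infty^{1/2}+\|f\|_1$$
*is small, there is a solution with $|u|+|\omega|+|\varphi_n|\le C\Lambda$. The constants do not depend on $n_1-n_0$.*

*Proof.* We use the semidiscrete Godunov scheme. Let $x_j=j\Delta$ with $x_K=L$, and put $u_j=(\varphi_{j+1}-\varphi_j)/\Delta$ and $\omega_j=fe^{L-x_j-\varphi_j}$. Solve
$$\varphi_j'=\max\{H^+(u_j,\omega_j),\,H^-(u_{j-1},\omega_j)\},$$
omitting the second entry for $j=0$ and replacing the first by $0$ for $j=K$. Since $\varphi_K\ge-1$, we have $|\omega_j|\le C|f|$ and $|\omega_{j+1}-\omega_j|\le C|f|\Delta$ while $M=\max_j|u_j|$ is small.

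Suppose $M\ge C(\|f\|_\infty+\|f_+\|_\infty^{1/2})$, so that $M\ge|u_s(\omega_j)|$ and $H(M,\omega_j)\ge0$ for all $j$.

- If $u_j=M$, then $\varphi_j'\ge H(M,\omega_j)$ and $\varphi_{j+1}'\le H(M,\omega_{j+1})$.
- If $u_j=-M$, then $\varphi_j'\le H(-M,\omega_j)$ and $\varphi_{j+1}'\ge H(-M,\omega_{j+1})$.

Thus $M'\le C|f|$, which gives the stated bound. A subsequence converges uniformly as $\Delta\to0$. The scheme is monotone and consistent, so its limit is an interior viscosity solution between the jumps of $f$ [19]. In particular it satisfies (4) a.e. Also $\varphi_K'\ge0$.

To prove (7), let $m(n)$ be the largest value of $\varphi_j-\psi(n,x_j)$ at the nodes in $\overline D$. Within distance $2\Delta$ of $\overline D\setminus D$ these values are at most $o(1)$. At any other maximizing node, $u_j\le\psi_x+C\Delta$ and $u_{j-1}\ge\psi_x-C\Delta$, whenever these differences are defined. Monotonicity of $H^\pm$ gives $\varphi_j'\le\psi_n+C|m|+C\Delta$, including at the two ends. Gronwall's inequality yields $m\le o(1)$. ∎

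The same proof applies when $w_1(0,t)-v_m=W(t)$ is a given small Lipschitz function supported in a fixed bounded interval. One sets $f=W(n+\varphi_0)e^{\varphi_0-L}$ in the scheme.

Piecewise $C^1$ entropy solutions satisfying (3) are also solutions in our sense. Their shocks are convex kinks of $\varphi(n,\cdot)$, at which $\varphi-\psi$ cannot be maximal. The last paragraph of the proof therefore applies with $\Delta=0$, using (6) at the ends.

### E. Backward characteristics

Fix a smooth positive function $b$, constant near $\pm\infty$, with $b(x)=e^{L-x}$ on $[-1,L+1]$. Extend (4) to $x\in\mathbb R$ by setting $\omega=fbe^{-\varphi}$. With $z$ the value of $\varphi$, the characteristics solve
$$X'=-H_u,\qquad z'=H-uH_u,\qquad u'=H_\omega fe^{-z}\big(b'(X)-ub(X)\big). \tag{8}$$
Prescribe terminal data $\chi$ at $n=N\le\infty$, with $\|\chi\|_{W^{2,\infty}(\mathbb R)}\le\sigma$. If $N=\infty$, take $\sigma=0$. Define
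$$\Phi(n)=\sigma+\int_n^N|f|,\qquad \Psi(n)=\int_n^N\Phi,\qquad E=\Phi+\Psi,\qquad R(n)=\Phi E+\int_n^Nf^2 .$$

**Lemma 2.** *If $\|f\|_\infty+E(n_0)$ is small, the extended equation has a solution $\bar\varphi$ on $[n_0,N)\times\mathbb R$ with terminal value $\chi$. Its characteristics $X(n;\xi)$, indexed by their terminal position, and $\bar u=\bar\varphi_x$ satisfy*
$$\|\bar\varphi(n,\cdot)\|_{W^{2,\infty}}\le C\Phi(n),\qquad |X-\xi|+|X_\xi-1|\le C_1E(n), \tag{9}$$
$$\bar\varphi=\chi+b\int_n^Nf+O(R),\qquad \bar u=\chi'+b'\int_n^Nf+O(R). \tag{10}$$
*If $\chi=0$, then also $|X_{\xi\xi}|\le C$.*

*Proof.* Let $N<\infty$ and integrate (8) backward. While $u$ and $z$ are small,
$$|u'|\le C|f|,\qquad |z'|\le C(|f|+u^2),\qquad |X'|\le C(|u|+|f|).$$
Since $\int_n^N\Phi^2\le\Phi\Psi$, we get $|u|+|z|\le C\Phi$ and $|X-\xi|\le CE$.

Differentiate (8) in $\xi$ and use the usual identity $z_\xi=uX_\xi$. While $|X_\xi|\le2$ and $|u_\xi|\le1$, we have $|u_\xi'|\le C|f|$ and $|X_\xi'|\le C(|u_\xi|+|f|)$. Hence $|u_\xi|\le C\Phi$ and $|X_\xi-1|\le CE$. Smallness of $E$ closes these estimates and makes $X(n;\cdot)$ invertible. For $\chi=0$, a second differentiation gives the same bounds for $u_{\xi\xi}$ and $X_{\xi\xi}$.

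Finally, $z'=-fb(X)$ and $u'=-fb'(X)$ up to errors $O(|f|\Phi+\Phi^2+f^2)$, and $X$ varies by $O(E(n))$ on $[n,N]$. Integration gives (10). For $N=\infty$, truncate $f$ and pass to the limit by the Arzelà-Ascoli theorem. ∎

**Lemma 3.** *Let $\varphi$ be a bounded solution with the same input $f$ as $\bar\varphi$. Along any segment of a characteristic of $\bar\varphi$ contained in $[0,L]$,*
$$(\varphi-\bar\varphi)'\ge-C|f|\,|\varphi-\bar\varphi| .$$

*Proof.* Convexity of $H$ in $u$ gives, almost everywhere,
$$(\varphi-\bar\varphi)_n-H_u\,(\varphi-\bar\varphi)_x\ge-C|f|\,|\varphi-\bar\varphi|,$$
with $H_u$ evaluated at $\bar\varphi$. The map $(n,\xi)\mapsto(n,X)$ is bi-Lipschitz, so the claim holds along almost every characteristic in the open strip. Any segment in the closed strip splits into pieces that each avoid one end of the road. Each piece is a one-sided limit of such characteristics, and the integrated inequality passes to the limit. ∎

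## III. Lower Bound on the Decay

In this section $f$ is an arbitrary measurable function. The result therefore covers every control law, whatever happens on road 2.

**Theorem 1.** *There is $a>0$, depending only on $\gamma$ and $L$, such that every solution on $n\ge0$ with $|u|,|\omega|\le a$, other than the steady state, has the following properties.*

1. *$\displaystyle\limsup_{t\to\infty}e^{\alpha t}\|(\tilde\rho_1,\tilde v_1)(\cdot,t)\|_{L^2}>0$.*
2. *If $q_1(L,t)=q^\star$ for all large $t$, then $\|(\tilde\rho_1,\tilde v_1)(\cdot,t)\|_{L^\infty}$ is not $O(e^{-\kappa t})$ for any $\kappa>0$.*
3. *If $u(0,\cdot)$ has a jump at $L/2$, however small, and the $L^2$ norm decays exponentially, then $\int_0^\infty(1+n)|\omega(n,L)|\,dn>a$.*

*Proof.* In all three parts we may assume that the $L^2$ norm decays exponentially. The change from $(x,t)$ to $(n,x)$ is bi-Lipschitz. Thus the $L^2$ norms of $u$, $\omega$ and $\varphi_n$ on $(n,\infty)\times(0,L)$ decay exponentially. Being Lipschitz, $\varphi$ converges to a constant uniformly and exponentially fast. In particular $t=n+O(1)$.

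Normalize this constant to be $0$. Then $\varphi(n,L)\le0$, so $|f(n)|\le|\omega(n,L)|\le a$. Take $N=\infty$ in Lemma 2, and let $n_0\ge0$ be the first label with $E(n_0)\le a$. This defines $\bar\varphi$ for $n\ge n_0$. Let $\Xi(n,\cdot)$ be the inverse of $X(n;\cdot)$. We assume $8C_1a<\min\{1,L\}$.

*Step 1: a gap below $\bar\varphi$ closes too slowly.* Let $(\xi_1,\xi_2)$ meet $(0,L)$, and put $\beta(\xi)=(\xi-\xi_1)_+^2(\xi_2-\xi)_+^2$. For $n_1\ge n_0$, let $\mathcal T$ be the closed part of $[n_1,\infty)\times[0,L]$ between the characteristics $\xi_1$ and $\xi_2$. We claim that the following cannot all hold:

- $\mathcal T$ does not meet $x=L$;
- $\varphi\le\bar\varphi$ on the two characteristics, wherever they lie in the strip;
- $\varphi\le\bar\varphi-\mu_0\beta(\Xi)$ on $\mathcal T\cap\{n=n_1\}$ for some $\mu_0>0$.

Suppose they do, and set $\psi=\bar\varphi-\mu(n)\beta(\Xi)$. Since $\Xi_n=H_u\Xi_x$ and $\beta'^2\le C\beta$, Taylor's formula gives
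$$\psi_n-H[\psi]\ge\big(-\mu'-C\mu^2-C|f|\mu\big)\beta .$$
Solve $\mu'=-C\mu^2-C|f|\mu$ with a small initial value in $(0,\mu_0]$. Since $f$ is integrable, $\mu(n)\ge c/(1+n)$. By (7), $\varphi\le\psi$ on $\mathcal T$. This contradicts the exponential convergence of $\varphi$ and $\bar\varphi$ to $0$.

*Step 2: constraints on the backward solution.* If the forward characteristic from a point stays in $[0,L]$, then $\varphi\le\bar\varphi$ at that point. Otherwise Lemma 3 would keep $\varphi-\bar\varphi$ bounded away from zero. Applying Step 1 to a thin tube around a point of strict inequality, we obtain
$$\varphi(n,x)=\bar\varphi(n,x)\quad\text{for }n\ge n_0,\quad 2C_1E(n)\le x\le L-2C_1E(n). \tag{11}$$
We also have
$$X(n;0)\ge0\quad\text{for }n\ge n_0. \tag{12}$$
Indeed, otherwise $\Xi(n,0)$, which tends to $0$, attains a positive maximum $\xi_2$ at some $n_1$. The characteristic $\xi_2$ passes through $(n_1,0)$ and stays in $[0,L)$, so $\varphi\le\bar\varphi$ on it. The characteristic $\xi_1=-1$ stays outside the strip. The initial section of $\mathcal T$ is the single point $(n_1,0)$, where $\beta=0$. This contradicts Step 1.

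*Step 3: a differential inequality.* The constants in this step depend only on $\gamma$ and $L$. Put $P(n)=-\int_n^\infty f$. By (5), (10) and (12),
$$0\le X(n;0)=\int_n^\infty H_u=\gamma b(0)\Big(\alpha\int_n^\infty P-P(n)\Big)+O\Big(R+\int_n^\infty R\Big).$$
Since $P=\Phi-2\int_n^\infty f_+\le\Phi$, it follows that
$$\Phi\le\alpha\Psi+2\int_n^\infty f_++C\Big(R+\int_n^\infty R\Big). \tag{13}$$

The outlet controls $f_+$. Let
$$B(n)=\int_{L-2C_1E(n)}^L|u(n,x)|\,dx .$$
By (9) and (11), $|\bar\varphi-\varphi|(n,L)\le B+CR$. In particular $|\varphi(n,L)|\le CE$. Integrate $\varphi_n\ge\min_uH$ in $n$ and let $x\to L$. Together with the monotonicity of $\varphi(\cdot,L)$, this gives
$$\varphi_n(n,L)\ge\max\Big\{0,\ \min_uH\big(u,\omega(n,L)\big)\Big\}\ge f_--Cf^2, \tag{14}$$
where we used $\varphi(n,L)\le0$. Thus $-\varphi(n,L)\ge\int_n^\infty f_--CR$. By (10), $\bar\varphi(n,L)=\int_n^\infty f+O(R)$. Adding these relations yields
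$$\int_n^\infty f_+\le B+CR. \tag{15}$$
Combining (13) and (15),
$$-\Psi'=\Phi\le\alpha\Psi+C\Big(B+R+\int_n^\infty R\Big). \tag{16}$$

Now $R\le2a\Phi$ and $B\le2C_1aE$. For small $a$, (16) gives $-\Psi'\le\frac54\alpha\Psi$ on $[n_0,\infty)$. If $\Psi(n_0)=0$, then $E(n_0)=0$, so $n_0=0$ by continuity. In that case $f=0$ and (11) gives $\varphi\equiv0$, which is excluded. Hence, for some $c>0$ depending on the solution,
$$\Psi(n)\ge c\,e^{-5\alpha n/4}. \tag{17}$$

*Step 4: conclusion.* Suppose part 1 fails. Then $E=o(e^{-\alpha n})$ and $R=O(e^{-2\alpha n})$. Also $B\le CE^{1/2}\|u(n,\cdot)\|_{L^2}$, so $\int_n^{n+1}B=O(e^{-3\alpha n/2})$. Multiply (16) by $e^{\alpha n}$ and integrate to infinity. Since $e^{\alpha n}\Psi\to0$, we get $\Psi(n)=O(e^{-3\alpha n/2})$, contradicting (17).

For part 2, $\varphi(\cdot,L)$ is eventually constant. As $\min_uH>0$ for $\omega<0$, (14) forces $f\ge0$ for large $n$. Then (15) reads $\Phi\le B+CR$. Decay of the supremum norm at rate $\kappa$ would give $-\Psi'\le Ce^{-\kappa n}\Psi$ for large $n$. By (17), $\Psi$ would then have a positive limit, whereas it tends to $0$.

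For part 3, $\bar u$ is continuous, so (11) forces $n_0>0$. Hence $\int_0^\infty(1+n)|f|\,dn=E(0)>a$. ∎

By part 3, no control law achieves a bound $|u|+|\omega|\le Ce^{-\kappa t}\|u(0,\cdot)\|_\infty$ for all small data. Exponential convergence requires an excursion that is not proportional to the initial error.

## IV. Control Design

We first build, backward from $n=\infty$, a shock-free reference $\bar\varphi$ whose outflow is at most $q^\star$. It need not satisfy (6). We arrange its characteristics so that the resulting errors are repeatedly swept out through the two ends of the road. We then realize its input through road 2.

### A. Reference with prescribed outflow

Let $g\ge0$ be piecewise Lipschitz on $[m,N)$, and take terminal data of size $\sigma$ as in Lemma 2. Put
$$G(n)=\int_n^Ng,\qquad \hat G=\sigma+G,\qquad \hat E(n)=\sup_{[n,N)}g+\hat G(n)+\int_n^N\hat G .$$
Define $\Omega$ by $H(u,\Omega(u,g))=g$. It is smooth and decreasing in $g$, and $\Omega=-g+O(u^2+g^2)$.

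**Lemma 4.** *If $\hat E(m)$ is small, there are an input $\bar f$ and a solution $\bar\varphi$ as in Lemma 2 such that $\Phi\le2\hat G$ and*
$$\bar\varphi_n(n,L)=g(n),\qquad \bar f(n)=e^{\bar\varphi(n,L)}\,\Omega\big(\bar u(n,L),g(n)\big). \tag{18}$$
*While a characteristic is in $[-1,L+1]$, the coordinate $y=e^{X-L}/\gamma$ satisfies*
$$y'=g-\alpha G+O\big(\sigma+(g+\hat G)\hat E\big). \tag{19}$$

*Proof.* Let $N<\infty$. For a continuous function $\zeta$ with $|\zeta|\le C_2\hat G$, set $f=e^{\chi(L)-G}\Omega(\zeta,g)$. Then
$$|f+g|\le C(g\hat E+\zeta^2),\qquad \int_n^N|f+g|\le C(1+C_2^2)\hat G\hat E .$$
Thus $\Phi\le2\hat G$ for small $\hat E(m)$. Take $C_2$ to be twice the constant $C$ in (9). The map $\zeta\mapsto\bar u(\cdot,L)$ then preserves this convex set. It is continuous by continuous dependence in (8), and its image is uniformly Lipschitz. Schauder's theorem gives a fixed point.

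At the fixed point, $\bar\varphi(\cdot,L)$ and $\chi(L)-G$ both solve $z'=H(\zeta,fe^{-z})$ with the same terminal value. This proves (18). Formula (19) follows from (5), (10) and the bounds on $f+g$. For $N=\infty$, truncate $g$ and pass to the limit. ∎

We call a maximal interval on which $g=0$ a *discharge interval*, and we include its endpoints. On it the reference outflow equals $q^\star$. The intervals in between are *relief intervals*. The reference depends on small constants $d,\theta$, fixed first, and on $\varepsilon$, which is then taken sufficiently small. It is assembled backward from blocks.

**Block 0** is $[-d/\varepsilon,\infty)$. Set $F_0=\varepsilon$, and $g=0$ for $n<0$. For integers $k\ge0$, let $\ell_k=(k+2)^{-2}$ and $s_k=k+1-\ell_k$, and define
$$h(n)=\begin{cases}(\alpha+\theta\ell_k)\min\Big\{1,\dfrac{n-k}{\theta^2\ell_k}\Big\},&k\le n<s_k,\\[1mm] 0,&s_k\le n<k+1.\end{cases}$$
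For $n\ge0$ take
$$G(n)=\varepsilon\exp\Big(-\int_0^nh\Big),\qquad g=hG .$$
We have $\int_k^{k+1}h=\alpha+O(\ell_k)$, and $\sum\ell_k<\infty$. Hence $G(n)$ is bounded above and below by positive multiples of $\varepsilon e^{-\alpha n}$.

**Block $j$**, for $1\le j\le J:=\lceil2/(\gamma d)\rceil+1$, ends at the first label $N$ of block $j-1$ and takes its terminal data from that block. It consists of a discharge interval of length $d/F_j$, followed by the relief interval $[N-\frac1{2\alpha},N]$, on which
$$g(n)=8\alpha^2F_j\Big(n-N+\frac1{2\alpha}\Big).$$
Thus $G=F_j$ on the discharge interval.

If $\sigma\le dF_j$ and $F_j\le d$, then $\hat E\le Cd$ on the block. Lemma 4 applies, and the $W^{2,\infty}$ norm at the first label is at most $C_3F_j$, with $C_3\ge1$ independent of $d$. The choice
$$F_j=(C_3/d)^j\,\varepsilon$$
therefore closes the induction. We call the discharge intervals of length $d/F_j$, for $0\le j\le J$, *long*.

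**Lemma 5.** *For suitable $d,\theta$ and all small $\varepsilon$, the characteristics in $[-1,L+1]$ and the input have the following properties.*

*(a) On the long interval of block $j$, $y'\le-F_j/2$. On the relief interval of block $j\ge1$, characteristics move by $O(F_j)$.*

*(b) A characteristic that is at $x=L$ at the end of a relief interval lies in $[0,L]$ throughout that interval.*

*(c) On $[k,k+1]$, each characteristic takes its leftmost position at $k+1$.*

*(d) $\|\bar f\|_\infty+\|\bar f\|_1\le CF_J$, and $\bar f'\ge-CF_J$ in distributions. On $[k,k+1]$,*
$$|\bar u|+|\bar f|+\bar f_+^{1/2}\le C\varepsilon e^{-\alpha k}.$$

*Proof.* For $n<0$, (19) reads $y'=g-\alpha G+O(dF_j)$. This gives (a) for small $d$. On the relief interval of block $j\ge1$, the function $G$ is decreasing and concave. Hence $\alpha\int_n^NG\le G(n)/2$ and $G(n)\ge2\alpha F_j(N-n)$, so
$$y(N)-y(n)\ge(\alpha-Cd)F_j(N-n)\ge0 .$$
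This proves (b) for these intervals.

On $[k,k+1]$, $G$ is comparable to $G_k=G(k)$, and (19) reads $y'=(h-\alpha)G+O(G_k^2)$. For small $\varepsilon$, the ratio $G_k/(\theta\ell_k)$ is small uniformly in $k$. There are then three phases, with constants independent of $\theta$.

- On $[k,k+\theta^2\ell_k]$, $y$ varies by at most $C\theta^2\ell_kG_k$.
- On $[k+\theta^2\ell_k,s_k]$, $y$ increases, by a total between $c\theta\ell_kG_k$ and $C\theta\ell_kG_k$.
- On $[s_k,k+1]$, $y$ decreases, by at least $c\ell_kG_k$.

For small $\theta$, each displacement exceeds the sum of the preceding ones. This gives (c) and the rest of (b).

Part (d) follows from (18). The function $g$ jumps only downward, so $\bar f$ jumps only upward. Between jumps, $|g'|\le CF_J$, because $G_k/\ell_k\le C\varepsilon$. The traces $\bar\varphi(\cdot,L)$ and $\bar u(\cdot,L)$ have Lipschitz constant $O(F_J)$ by (8) and (9). Finally, $\Omega(u,g)\le\Omega(u,0)\le Cu^2$, which bounds $\bar f_+$. ∎

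### B. Actuation through the incoming road

The ramp does not set $w$ directly. It sends velocity waves upstream, and the inlet reflects them as variations of $w$. The next lemma shows that this mechanism can produce the upward jumps of $\bar f$.

**Lemma 6.** *There are $t_0,C>0$ with the following property. Let $W:\mathbb R\to\mathbb R$ satisfy $|W|\le\eta$ and $W'\ge-\eta$ in distributions, with $\eta$ small. Then road 2 has an entropy solution, locally of bounded variation, such that*
$$q_2(-L_2,t)=q^\star,\qquad w_2(0,t)=v_m+W(t),\qquad \|(\tilde\rho_2,\tilde v_2)(\cdot,t)\|_\infty\le C\sup_{[t-1,\,t+t_0]}|W| .$$

*Proof.* We drop the index $2$ on the state. First let $W$ be smooth and compactly supported. Solve backward in time from the steady state. In this direction $w$ enters at $x=0$, where it is prescribed. The velocity enters at the inlet, where $q=q^\star$ determines it as a function of $w$ with $dv/dw=v/\lambda<0$.

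Both $w$, along the speed $v$, and $v$, along the speed $\lambda$, have derivative $-\tilde w/\tau_2$. The crossing times are bounded. Integrating along the two families gives the stated supremum bound for as long as the solution is smooth.

We bound derivatives by a Riccati argument of the type used in [20]. The quantity $e^{t/\tau_2}w_x/\rho$ is constant along vehicles. At $x=0$, $vw_x=-W'-W/\tau_2\le C\eta$. Hence $w_x$ is bounded, with $w_x\le C\eta$ and $w_t\ge-C\eta$ everywhere. At the inlet this gives $v_t\le C\eta$, and therefore $v_x\le C\eta$.

Along the speed $\lambda$,
$$\dot p=-\gamma_2pw_x,\qquad \frac{d}{dt}v_x=-(1+\gamma_2)v_x^2+w_x\Big(\gamma_2v_x-\frac1{\tau_2}\Big).$$
Thus $Z=pv_x-\tilde p/(\gamma_2\tau_2)$ satisfies
$$\dot Z=-(1+\gamma_2)pv_x^2=-\frac{1+\gamma_2}{p}\big(Z+O(\eta)\big)^2 .$$
Backward in time, $Z$ starts below $C\eta$ at the inlet and is nondecreasing. Its growth rate is $O(\eta^2)$ while $|Z|=O(\eta)$. So it stays below $2C\eta$ during a crossing, and above its inlet value. The $C^1$ norm cannot blow up, and the smooth solution continues for all times [21].

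For general $W$, mollify and multiply by slowly varying cutoffs. This preserves the hypotheses with $2\eta$ in place of $\eta$. The approximations obey uniform one-sided bounds on $w_x,w_t,v_x,v_t$. By Helly's theorem, a subsequence converges a.e. in the domain and on both boundary lines. The conservation laws, boundary fluxes and entropy inequalities pass to the limit. ∎

### C. Convergence of both roads

We use the one-sided controllability theorem of Li and Rao [22, Ch. 3] in the following form. Consider a smooth $2\times2$ quasilinear system near a constant equilibrium with one positive and one negative speed. At one end, impose a boundary condition that holds at the equilibrium and can be solved for either Riemann invariant. Then there is $t_1$ such that every $C^1$-small, $C^1$-compatible initial deviation is brought to zero at time $t_1$ by a $C^1$ solution satisfying that condition. The deviation of this solution tends to zero in $C^1$ with that of the data. Road 2 with its inlet condition meets these hypotheses.

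**Theorem 2.** *For every $\eta_0>0$ there are $\delta,C>0$ with the following property. Let $(\tilde\rho_2,\tilde v_2)(\cdot,0)$ have $C^1$ norm at most $\delta$ and be $C^1$-compatible with the inlet condition. Let $\|u(0,\cdot)\|_\infty\le\delta$. Then there are an input $U$ and a solution of (1)-(3) such that, for a.e. $t\ge0$,*
$$|U(t)|+\sum_{i=1,2}\|(\tilde\rho_i,\tilde v_i)(\cdot,t)\|_{L^\infty}\le\min\{\eta_0,\ Ce^{-\alpha t}\}.$$
*On road 1 the norm is taken behind vehicle $0$, hence over the whole road once that vehicle has left.*

*Proof.* Fix a reference with small $\varepsilon$.

*Step 1: preparation.* Steer road 2 to its steady state at time $t_1$. Feed the resulting trace $w_2(0,t)$ into road 1 using Lemma 1, and then keep $w_1(0,t)=v_m$. Stop at a fixed label $n_1-1$ whose vehicle enters after time $t_1+t_0+1$. For small $\delta$, we have $|u|,|\varphi|\le\varepsilon$ up to this label.

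Shift the labels so that $n_1$ is the first label of block $J$. This changes the relation between $n$ and $t$ by a constant. Add a constant to $\bar\varphi$, rescaling $\bar f$ accordingly, so that $\bar\varphi(n_1,L)=\varphi(n_1-1,L)$.

Choose the input
$$f(n)=\begin{cases}MF_J,&n_1-1\le n<n_1,\\ \bar f(n)+(n_1+1-n)\big(MF_J-\bar f(n_1)\big),&n_1\le n<n_1+1,\\ \bar f(n),&n\ge n_1+1,\end{cases}$$
where $M$ is a large constant independent of $\varepsilon$. Lemma 1, with $\Lambda=O(F_J^{1/2})$, continues $\varphi$ up to $n=0$.

*Step 2: the solution lies below the reference.* On $[n_1-1,n_1]$, let $\psi$ interpolate linearly in $n$ between $\varphi(n_1-1,L)+\varepsilon(L-x)$ and $\bar\varphi(n_1,x)$. Then $\psi(\cdot,L)$ is constant and $|\psi_n|+|\psi_x|\le CF_J$. Also $H[\psi]\le CF_J^2-cMF_J$. For large $M$, $\psi$ is a barrier, so $\varphi(n_1,\cdot)\le\bar\varphi(n_1,\cdot)$.

For $n\ge n_1$ we have $f\ge\bar f$ and $g\ge0$. Since $H$ decreases in $\omega$, $\bar\varphi$ is a barrier. Therefore
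$$\varphi\le\bar\varphi\qquad\text{for }n\ge n_1 . \tag{20}$$
Call a point where equality holds a *contact point*. Contact propagates in two ways.

- **(A)** For $n\ge n_1+1$, it propagates forward along characteristics of $\bar\varphi$ while they stay in $[0,L]$. This follows from Lemma 3 and (20).
- **(B)** It propagates along $x=L$ in a discharge interval. There $\bar\varphi(\cdot,L)$ is constant and $\varphi(\cdot,L)$ is nondecreasing.

*Step 3: contact on the whole road at $n=0$.* The point $(n_1,L)$ is a contact point, because $\varphi(n_1,L)\ge\varphi(n_1-1,L)=\bar\varphi(n_1,L)$. By (B), the outlet is in contact on the long interval of block $J$.

Suppose this holds for block $j\ge1$, which ends at $N$. Follow the characteristic through $(N,L)$ backward. By Lemma 5(a),(b), it stays in $[0,L]$ and meets the outlet again in the long interval of block $j$, after $O(1)$ labels. For small $\varepsilon$, this label exceeds $n_1+1$. By (A), $(N,L)$ is a contact point. By (B) and induction, the outlet is in contact on every long interval.

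Now follow the characteristic backward from any point $(0,x)$. Until it meets the outlet, its coordinate $y$ gains at least $d/2$ in each long interval and changes by $O(F_J)$ in each relief interval. So it stays in $x\ge0$. The range of $y$ on $[0,L]$ is shorter than $1/\gamma$, so it meets the outlet without reaching block $J$.

This first meeting occurs in a discharge interval. Indeed, during a relief interval the characteristic stays strictly to the left of the one in Lemma 5(b). By (A), $\varphi(0,\cdot)=\bar\varphi(0,\cdot)$.

*Step 4: contact is restored at every integer.* Suppose $\varphi(k,\cdot)=\bar\varphi(k,\cdot)$. By Lemma 5(d), Lemma 1 continues the solution to $[k,k+1]$ with
$$|u|+|\omega|+|\varphi_n|\le C\varepsilon e^{-\alpha k}, \tag{21}$$
and (20) persists. By Lemma 5(b) and (A), $(s_k,L)$ is a contact point. By (B), so is every point of $[s_k,k+1]\times\{L\}$.

The backward characteristic from $(k+1,x)$ stays in $x\ge0$ by Lemma 5(c). Either it meets the outlet during $[s_k,k+1]$, or it lies to the left of the characteristic through $(s_k,L)$ and reaches the label $k$ inside the road. In both cases it comes from a contact point. Hence $\varphi(k+1,\cdot)=\bar\varphi(k+1,\cdot)$, and (21) holds for all $k$. Since $\varphi$ is bounded, $t=n+O(1)$. This gives the required estimate on road 1 and for $q_1(0,t)-q^\star$.

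*Step 5: the ramp input.* Let $W(t)=w_1(0,t)-v_m$ for $t>t_1$, and $W=0$ otherwise. As a function of the entering vehicle, $W=fe^{L-\varphi(n,0)}$. The entry time is an increasing bi-Lipschitz function of $n$. Lemma 5(d) and the choice of $f$ therefore give
$$|W|\le CF_J,\qquad W'\ge-CF_J,\qquad W=O(e^{-\alpha t}).$$
Apply Lemma 6. Since $W$ vanishes up to time $t_1+t_0+1$, the resulting solution on road 2 is steady at time $t_1$. It thus continues the solution of Step 1.

Set $U=q_1(0,\cdot)-q_2(0,\cdot)$. Then (2) holds. As $U$ is small and road 2 is congested, (3) reduces to (6). All deviations are $O(e^{-\alpha t})$, and their sum is at most $\eta_0$ once $\varepsilon$, and then $\delta$, are small enough. ∎

## V. Concluding Remarks

The simultaneous exponential convergence of [1] extends locally to the capacity of the bottleneck, provided the outflow may fall below $q^\star$ according to (3). The best rate is exactly $(1+\gamma_1)/(\gamma_1\tau_1)$, independent of the road lengths and of the parameters of the incoming road. For the roads simulated in [1], where $\gamma_1=1$ and $\tau_1=120$ s, the time constant is 60 s.

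The control of Theorem 2 is open loop and uses exact knowledge of the model and the data. It relies on the constant-flow inlet of [1], and it begins with a long transient. We claim no robustness for it, and part 3 of Theorem 1 excludes exponential stability with an overshoot proportional to the initial error. Both theorems concern inputs small enough to keep the incoming road congested. Inputs large enough to dissolve its queue at the junction are not covered.
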